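# Federated Learning with Self-Tuned Step Sizes: A Sharp Threshold for the Existence of Client Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with tapering step sizes, the influence of client $i$ is the limiting ratio $p^{(i)}=\lim_n a^{(i)}_n/a^{(1)}_n$. This paper asks whether that limit exists when each client tunes its step size from its own gradients. Client $i$ divides its step size by the power $\beta_i$ of its running mean squared gradient norm. Fixed schedules have $\beta_i=0$, and AdaGrad-Norm has $\beta_i=1/2$. Each loss is strongly convex, with condition number $\kappa_i$, on the subspace that the client observes, and the gradient noise has constant variance.

The answer is governed by $\beta^*(\kappa)=2\sqrt\kappa/(1+\sqrt\kappa)^2$. If $\beta_i\le\beta^*(\kappa_i)$ for every client, the weights and the global model converge with probability one to deterministic limits, however heterogeneous the clients are. For every $\kappa>1$ and $\beta^*(\kappa)<\beta<1$, there is a linear regression problem in three variables, with all $\kappa_i\le\kappa$, on which neither converges, with probability one and from every initialization. In particular, client-side AdaGrad-Norm can oscillate forever with condition numbers arbitrarily close to one.

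## 1. Introduction

In federated learning (FL), $L$ clients train a common model by taking stochastic gradient steps on their own data, and a server averages their models every $N$ steps [2]. Let $F_i:\mathbb R^d\to\mathbb R$ be the expected loss of client $i$, and let $g_i=\nabla F_i$. At instant $n\ge1$ the client observes $S^{(i)}_n=g_i(w^{(i)}_{n-1})+M^{(i)}_n$, where $M^{(i)}_n$ is noise. From a common starting point $w_0$, the updates are

$$
w^{(i)}_n=\begin{cases}w^{(i)}_{n-1}-a^{(i)}_nS^{(i)}_n,& n\ne N,2N,\dots\\[2pt] \frac1L\sum_{j=1}^L\big(w^{(j)}_{n-1}-a^{(j)}_nS^{(j)}_n\big),& n=N,2N,\dots\end{cases}\tag{1}
$$

The global model is $\bar w_n=\frac1L\sum_iw^{(i)}_n$.

Srihari, Paul and Bhikkaji [1] show that, for deterministic tapering schedules, the global model tracks the ODE

$$
\dot w=-\frac1L\sum_{i=1}^Lp^{(i)}g_i(w),\qquad p^{(i)}=\lim_{n\to\infty}\frac{a^{(i)}_n}{a^{(1)}_n}.\tag{2}
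$$

They also raise the possibility that the clients choose the step sizes. A natural choice for a client is an adaptive rule, such as

$$
a^{(i)}_n=\frac{c_i}{n^{\delta}\,(v^{(i)}_n)^{\beta_i}},\qquad v^{(i)}_n=\frac1n\Big(b_i+\sum_{j=1}^n\|S^{(i)}_j\|^2\Big).\tag{3}
$$

Taking $\beta_i=0$ gives the schedules of [1] with a common exponent. Taking $\beta_i=\delta=1/2$ gives AdaGrad-Norm [3], and other values of $\beta_i=\delta$ give power variants like those in [4].

Under (3) the weights move the model, and the model in turn changes the weights. The existence of the limit in (2) is therefore a question about the dynamics. This paper determines the exponents for which it is guaranteed.

### 1.1 Related Work

Unsynchronized adaptive step sizes are known to move FL away from the minimizer of the average loss. Chen, Li and Li [5] give an example, with two concave clients, in which local AMSGrad escapes to infinity. Wang et al. [6] prove convergence to a biased fixed point. They restart the optimizer in every round and assume that the local update is a contraction, which they check numerically for AdaGrad. Huang et al. [7] keep local accumulators as in (3), for decentralized minimax problems. They exhibit stalling at non-stationary points and give an error bound with a non-vanishing term.

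Convergence for the original objective has been obtained by sharing the accumulators [5, 7], by accumulating server displacements [9], or under a strong growth condition on the client dissimilarity [8]. Boudou et al. [10] show that non-affine aggregation of gradients can destroy monotonicity. None of these works determines whether (1), with the persistent private accumulators (3), converges for heterogeneous convex clients.

Several ideas in the proofs are borrowed. The separation of time scales follows Borkar [11], and the Lyapunov function is a sum of storage functions in the sense of Willems [12]. At the linearized level, the threshold is Strang's condition for the symmetrized product of two positive matrices to be positive [13]. The new ingredient is an explicit storage function that attains this constant globally, for the nonlinear system with memory.

The invariant sets in Section 3 are modelled on Graf's construction in scattering theory [14], and give a bound like Meshulam's for affine projections [15]. Avoidance of unstable points in stochastic approximation goes back to Pemantle [16]. The version needed here is proved by a stable-manifold argument, in the spirit of [17].

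### 1.2 Contributions

Let $\kappa_i$ be the condition number of client $i$ and $\sigma_i^2$ its noise variance, as defined in Section 2. Put

$$
\beta^*(\kappa)=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},\qquad G_i(w)=\|g_i(w)\|^2+\sigma_i^2,\qquad \Psi(w)=\frac1L\sum_{i=1}^L\frac{c_i\,g_i(w)}{G_i(w)^{\beta_i}}.
$$

**Theorem 1 (convergence).** *Assume A1–A3 and $\beta_i\le\beta^*(\kappa_i)$ for all $i$. Then $\Psi$ has exactly one zero $w^*$, and with probability one*

$$
\bar w_n\to w^*,\qquad \frac{a^{(i)}_n}{a^{(1)}_n}\to\frac{c_i\,G_i(w^*)^{-\beta_i}}{c_1\,G_1(w^*)^{-\beta_1}}.
$$

Each client's condition involves only its own loss. It does not depend on $L$, $N$, $d$, $\delta$, the noise level or the distances between the clients' minimizers.

**Theorem 2 (sharpness).** *Let $\kappa\ge1$, $\beta^*(\kappa)<\beta<1$, $0<\delta\le1$ and $N\ge1$, and set all $\beta_i=\beta$. Each of the following occurs for some linear regression problem and constants $c_i$ satisfying A1–A3.*

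*(a) There are four clients in $\mathbb R^2$, all strongly convex with $\kappa_i=\kappa$. For $w_0=0$ and equal $b_i$, every $w$ satisfies $P(\bar w_n\to w)\le1/2$.*

*(b) Provided $\kappa>1$: the dimension is three and all $\kappa_i\le\kappa$. For every $w_0$ and all $b_i>0$, with probability one, neither $\bar w_n$ nor the vector of ratios $(a^{(i)}_n/a^{(1)}_n)_i$ converges.*

*(c) The non-convergence in (b) holds with every loss strongly convex on all of $\mathbb R^3$, the bound $\kappa_i\le\kappa$ being dropped.*

For example, $\beta=1/4$ guarantees convergence exactly up to $\kappa=17+12\sqrt2\approx34$, whereas AdaGrad-Norm does so only for $\kappa=1$. Since $\beta^*(\kappa)\to0$ as $\kappa\to\infty$, fixed schedules are the only rules (3) with a common $\beta\in[0,1)$ that converge for all condition numbers.

Section 2 lists the assumptions, and Section 3 reduces (1) to an averaged recursion. Section 4 proves Theorem 1 and a non-convergence criterion. Section 5 constructs the regression problems of Theorem 2, and Section 6 concludes.

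## 2. Assumptions

**A1.** Client $i$ observes a nonzero subspace $E_i\subseteq\mathbb R^d$, with orthogonal projection $\Pi_i$, in the sense that $F_i(w)=F_i(\Pi_iw)$. On $E_i$, the loss $F_i$ is $\mu_i$-strongly convex and has a $K_i$-Lipschitz gradient. Its condition number is $\kappa_i=K_i/\mu_i$. The subspaces $E_i$ together span $\mathbb R^d$.

**A2.** The step sizes are given by (3), with $b_i,c_i>0$, $0<\delta\le1$ and $0\le\beta_i<1$.

**A3.** The noise $M^{(i)}_n$ takes values in $E_i$ and is adapted to a filtration $(\mathcal F_n)$. It satisfies

$$
E[M^{(i)}_n\mid\mathcal F_{n-1}]=0,\qquad E[\|M^{(i)}_n\|^2\mid\mathcal F_{n-1}]=\sigma_i^2>0 .
$$

For every $q\ge2$ there is a constant $C_q$ with $E[\|M^{(i)}_n\|^q\mid\mathcal F_{n-1}]\le C_q$.

The usual strongly convex setting is $E_i=\mathbb R^d$. Smaller subspaces describe clients that cannot identify the model alone.

### 2.1 Comparison of the assumptions

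| | This paper | Srihari et al. [1] | Wang et al. [6] |
|---|---|---|---|
| Steps depend on observed gradients | yes | no | yes |
| Accumulator kept across rounds | yes | not applicable | no |
| Stability | proved | boundedness assumed | contraction assumed |
| Non-convex losses | no | yes | no |
| Noise variance may depend on $w$ | no | yes | yes |

Constant variance is a real restriction here, because the variance enters the step sizes through (3).

## 3. Consequence of Assumptions

Statements about sample paths hold almost surely. The letters $c,C$ denote positive constants that may change from line to line and, in pathwise estimates, may depend on the path. The following elementary fact is used repeatedly.

**(E)** If $u_k\ge0$, $0<\gamma_k\to0$, $\sum\gamma_k=\infty$ and $u_{k+1}\le(1-c\gamma_k)u_k+o(\gamma_k)$, then $u_k\to0$.

Divide time into blocks $I_k=\{n_k+1,\dots,n_{k+1}\}$, where

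$$
n_0=N,\qquad \ell_k=N\lceil n_k^{\delta/2}\rceil,\qquad n_{k+1}=n_k+\ell_k .
$$

Put $\alpha_k=\ell_kn_k^{-\delta}$ and $\tau_k=\ell_k/n_{k+1}$. Both tend to zero, and $\tau_k\le\alpha_k$. Also $\sum\tau_k=\infty$, since $\prod_{j<k}(1-\tau_j)=n_0/n_k\to0$. The ratio $\tau_k/\alpha_k$ tends to $0$ if $\delta<1$, and to $1$ if $\delta=1$.

Write $\hat w_k=\bar w_{n_k}$ and $\hat v_k=(v^{(i)}_{n_k})_i$. All clients hold $\hat w_k$ at time $n_k$.

**C1.** *The averages of $M^{(i)}_n$ and of $\|M^{(i)}_n\|^2-\sigma_i^2$ over $I_k$ tend to zero. Moreover, $\|M^{(i)}_n\|=O(n^\epsilon)$ for every $\epsilon>0$.*

*Proof.* Both sequences are martingale differences with bounded moments of every order. By Burkholder's inequality, the $q$-th moment of a block average is $O(\ell_k^{-q/2})$. Since $\ell_k\ge k^{\delta/2}$, this is summable for large $q$. Markov's inequality and the Borel–Cantelli lemma give both claims. ∎

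**C2.** *$\liminf_nv^{(i)}_n>0$, and hence $a^{(i)}_n=O(n^{-\delta})$.*

*Proof.* Given $\mathcal F_{n-1}$, the variable $\|S^{(i)}_n\|^2$ has mean $G_i(w^{(i)}_{n-1})\ge\sigma_i^2$. Its second moment is at most a deterministic multiple of the square of that mean. By the Paley–Zygmund inequality, $P(\|S^{(i)}_n\|^2\ge\sigma_i^2/2\mid\mathcal F_{n-1})$ is bounded away from zero. The strong law for bounded martingale differences, applied to the centered indicators of these events, gives the claim. ∎

**C3.** *There are $a_0,C_0>0$, depending only on the losses, with the following property. Let $\bar\zeta\ge1$. Starting from a point $w$, form finitely many convex combinations and steps*

$$
x\mapsto x-a\,(g_i(x)+\zeta),\qquad 0\le a\le a_0,\quad\zeta\in E_i,\quad\|\zeta\|\le\bar\zeta .
$$

*Every point obtained has squared norm at most $\|w\|^2+C_0\bar\zeta^2$.*

*Proof.* Let $\mu=\min\mu_i$ and $K=\max K_i$. For $\mathcal A\subseteq\{1,\dots,L\}$, let $P_{\mathcal A}$ be the orthogonal projection onto $\bigcap_{i\in\mathcal A}E_i^\perp$, with $P_\emptyset=I$. The kernel of $\Pi_i$ on the range of $P_{\mathcal A}$ is the range of $P_{\mathcal A\cup\{i\}}$. Hence there is $\theta>0$ such that, for all $x,\mathcal A,i$,

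$$
\|\Pi_iP_{\mathcal A}x\|^2\ge\theta\big(\|P_{\mathcal A}x\|^2-\|P_{\mathcal A\cup\{i\}}x\|^2\big).\tag{4}
$$

Consider a step $x\mapsto x'$ of client $i$. Put $t=\|\Pi_iP_{\mathcal A}x\|$ and $r=\|x-P_{\mathcal A}x\|$. Write $g_i(x)+\zeta=g_i(P_{\mathcal A}x)-g_i(0)+e$, so that $e\in E_i$ and $\|e\|\le Kr+\|g_i(0)\|+\bar\zeta$. For $a\le\min\{1,\mu/(4K^2)\}$,

$$
\begin{aligned}
\|P_{\mathcal A}x'\|^2-\|P_{\mathcal A}x\|^2&\le-2a\mu t^2+2at\|e\|+2a^2K^2t^2+2a^2\|e\|^2\\
&\le a\big(-\mu t^2+C_1(\bar\zeta^2+r^2)\big),
\end{aligned}\tag{5}
$$

where $C_1$ depends only on the losses.

Define $\nu_0=0$ and $\nu_{j+1}=\nu_j+C_1(\bar\zeta^2+\nu_j)/(\mu\theta)$. Then $\nu_L=C_0\bar\zeta^2$ for a constant $C_0$. With $\varrho=\|w\|^2+\nu_L$, the convex set

$$
\mathcal K=\{x:\ \|P_{\mathcal A}x\|^2\le\varrho-\nu_{|\mathcal A|}\ \text{ for all }\mathcal A\}
$$

contains $w$ and lies in $\{\|x\|^2\le\varrho\}$. It remains to show that a step preserves $\mathcal K$.

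Let $x\in\mathcal K$. If $i\in\mathcal A$, then $P_{\mathcal A}x'=P_{\mathcal A}x$. Otherwise let $j=|\mathcal A|$, and let $\varsigma=\varrho-\nu_j-\|P_{\mathcal A}x\|^2\ge0$ be the slack in the constraint for $\mathcal A$. The constraint for $\emptyset$ gives $r^2\le\nu_j+\varsigma$. The constraint for $\mathcal A\cup\{i\}$, together with (4), gives $t^2\ge\theta(\nu_{j+1}-\nu_j-\varsigma)$. So (5) is at most $a(\mu\theta+C_1)\varsigma$. This does not exceed $\varsigma$ when also $a\le1/(\mu\theta+C_1)$. ∎

For $v\in(0,\infty)^L$, put $\Phi_v=\frac1L\sum_ic_iv_i^{-\beta_i}F_i$, and let $G=(G_1,\dots,G_L)$. By A1, $\Phi_v$ is strongly convex with Lipschitz gradient, uniformly for $v$ in compact sets.

**C4.** *The pairs $(\hat w_k,\hat v_k)$ stay in a compact subset of $\mathbb R^d\times(0,\infty)^L$. The variation of $w^{(i)}_n$ and $v^{(i)}_n$ within a block tends to zero, and*

$$
\begin{aligned}
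\hat w_{k+1}&=\hat w_k-\alpha_k\big(\nabla\Phi_{\hat v_k}(\hat w_k)+o(1)\big),\\
\hat v_{k+1}&=\hat v_k+\tau_k\big(G(\hat w_k)-\hat v_k+o(1)\big).
\end{aligned}\tag{6}
$$

*Proof.* By C2, all step sizes are at most $a_0$ after some aggregation instant. Apply C3 from that instant up to time $n$, with $\bar\zeta=1+\max_{j\le n,\,i}\|M^{(i)}_j\|$. By C1, the quantities $w^{(i)}_n$, $S^{(i)}_n$ and $v^{(i)}_n$ are $O(n^\epsilon)$ for every $\epsilon>0$.

Consequently, for $n\in I_k$,

$$
w^{(i)}_{n}-\hat w_k=O(n_k^{\epsilon-\delta/2}),\qquad |v^{(i)}_n-v^{(i)}_{n_k}|+\Big|\frac{a^{(i)}_n}{a^{(i)}_{n_k}}-1\Big|=O(n_k^{\epsilon+\delta/2-1}).
$$

Summing (1) over the block and using C1 gives

$$
\hat w_{k+1}=\frac1L\sum_i\Big[\hat w_k-\ell_ka^{(i)}_{n_k}\big(g_i(\hat w_k)+\zeta^{(i)}_k\big)\Big],\qquad \zeta^{(i)}_k\in E_i,\quad\zeta^{(i)}_k\to0 .
$$

With C2, this is the first line of (6). Since $\ell_ka^{(i)}_{n_k}\to0$, a second application of C3, now with $\bar\zeta=1$, shows that $\hat w_k$ is bounded.

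By C1, the average of $\|S^{(i)}_n\|^2$ over $I_k$ is then $G_i(\hat w_k)+o(1)$. This gives the second line of (6) and an upper bound on $\hat v_k$. The lower bound is C2. ∎

**C5.** *$\langle\Psi(w),w\rangle\to\infty$ as $\|w\|\to\infty$, and $\Psi$ has a zero.*

*Proof.* By A1,

$$
\langle g_i(w),w\rangle\ge\mu_i\|\Pi_iw\|^2-\|g_i(0)\|\,\|\Pi_iw\|\ge c\,G_i(w)-C.\tag{7}
$$

Hence $\langle\Psi(w),w\rangle\ge c\sum_iG_i(w)^{1-\beta_i}-C$. This tends to infinity because the $E_i$ span $\mathbb R^d$. Brouwer's theorem gives a zero. ∎

**C6.** *On almost every path, $\bar w_n$ converges if and only if all the ratios $a^{(i)}_n/a^{(1)}_n$ converge. If $\bar w_n\to w$, then $\Psi(w)=0$ and $v^{(i)}_n\to G_i(w)$.*

*Proof.* Suppose $\bar w_n\to w$. Then (6) and (E) give $\hat v_k\to G(w)$, so the ratios converge. Also $\nabla\Phi_{\hat v_k}(\hat w_k)\to\Psi(w)$, which must vanish because $\sum\alpha_k=\infty$.

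Conversely, suppose the ratios tend to limits $p^{(i)}$, which are positive by C4. Up to an error $o(\alpha_k)$, the first line of (6) is a gradient step on the strongly convex function $\sum_ip^{(i)}F_i$, with step size comparable to $\alpha_k$. Fact (E) applies to the distance from its minimizer. ∎

## 4. Convergence analysis

Let $W(v)$ be the minimizer of $\Phi_v$. For $\delta<1$ the model in (6) moves faster than the accumulators, and the relevant ODE, on the clock $\log n$, is

$$
\dot v=G(W(v))-v .
$$

A Lyapunov function for it is built below from one inequality per client. Fix a zero $w^*$ of $\Psi$, and write $v^*=G(w^*)$ and $g_i^*=g_i(w^*)$.

### 4.1 An inequality for one client

Define

$$
s_i(x)=\frac{(1-x^{-\beta_i})^2}{2(x^{1-\beta_i}-1)}\quad(x>0,\ x\ne1),\qquad s_i(1)=0,\qquad \lambda_i=\frac{2\mu_iK_i}{\mu_i+K_i}.
$$

**Lemma 1.** *If $\beta_i\le\beta^*(\kappa_i)$, then for all $w\in\mathbb R^d$ and $x>0$,*

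$$
s_i(x)\big(\|g_i(w)\|^2-x\|g_i^*\|^2\big)\le\lambda_i\big\langle x^{-\beta_i}g_i(w)-g_i^*,\ w-w^*\big\rangle .\tag{8}
$$

*Proof.* Drop the index $i$ and write $g=g_i(w)$. If $\beta=0$ or $x=1$, then (8) is the monotonicity of the gradient. Otherwise put

$$
p=x^{-\beta},\quad r=\sqrt x,\quad y=pg-g^*,\quad z=g-g^*,\quad k_1=\frac{pr-1}{r-1},\quad k_2=\frac{pr+1}{r+1}.
$$

Direct substitution gives

$$
y-k_1z=\frac{1-p}{r-1}(g-rg^*),\qquad k_2z-y=\frac{1-p}{r+1}(g+rg^*),\qquad k_1+k_2=\frac{2(px-1)}{x-1}>0 .
$$

Taking the inner product of the first two identities and dividing by the third yields

$$
s(x)\big(\|g\|^2-x\|g^*\|^2\big)=\langle y,z\rangle-\frac{\|y\|^2+k_1k_2\|z\|^2}{k_1+k_2}.\tag{9}
$$

Let $t=\frac12\log r$. Since $pr=r^{1-2\beta}$, $\beta\le1/2$, and $\tanh$ is odd, increasing and concave on $[0,\infty)$,

$$
1\ \ge\ \frac{k_1}{k_2}=\frac{\tanh((1-2\beta)t)}{\tanh t}\ \ge\ 1-2\beta\ \ge\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
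$$

The last inequality is exactly $\beta\le\beta^*(\kappa)$. The function $q\mapsto2\sqrt q/(1+q)$ increases on $[0,1]$, so

$$
\frac{2\sqrt{k_1k_2}}{k_1+k_2}\ge\frac{\kappa-1}{\kappa+1}=:\rho .
$$

By the arithmetic–geometric mean inequality, (9) is at most $\langle y,z\rangle-\rho\|y\|\|z\|$.

Now let $\omega=\Pi(w-w^*)$. For a $\mu$-strongly convex function with $K$-Lipschitz gradient, [18, Theorem 2.1.12] states that

$$
(\mu+K)\langle z,\omega\rangle\ge\mu K\|\omega\|^2+\|z\|^2 .
$$

This rearranges to $\|\lambda\omega-z\|\le\rho\|z\|$. Therefore $\langle y,z\rangle-\rho\|y\|\|z\|\le\lambda\langle y,\omega\rangle$. Finally, $\langle y,\omega\rangle=\langle y,w-w^*\rangle$ because $y\in E_i$. ∎

### 4.2 Proof of Theorem 1

Put $\pi_i=c_i(v_i^*)^{-\beta_i}/L$ and $x_i=v_i/v_i^*$, and define

$$
V(v)=\sum_i\frac{\pi_iv_i^*}{\lambda_i}\int_1^{x_i}s_i(x)\,dx,\qquad D(v)=\sum_i\frac{\pi_i\sigma_i^2}{\lambda_i}\,s_i(x_i)(x_i-1).
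$$

If $\beta_i=0$, then $s_i=0$. If $\beta_i>0$, then $s_i(x)/(x-1)$ is positive and continuous, with value $\beta_i^2/(2-2\beta_i)$ at $x=1$. So $V$ is $C^1$. On compact sets, both $V$ and $D$ lie between positive multiples of $\sum_{i:\beta_i>0}(v_i-v_i^*)^2$.

Note that

$$
G_i(w)-v_i=\|g_i(w)\|^2-x_i\|g_i^*\|^2-\sigma_i^2(x_i-1),
$$

and, since $\Psi(w^*)=0$,

$$
\sum_i\pi_i\big(x_i^{-\beta_i}g_i(w)-g_i^*\big)=\nabla\Phi_v(w).
$$

Multiplying (8) by $\pi_i/\lambda_i$ and summing gives, for all $w$ and $v$,

$$
\langle\nabla V(v),\,G(w)-v\rangle\le\langle\nabla\Phi_v(w),\,w-w^*\rangle-D(v).\tag{10}
$$

**Case 1: $\delta<1$.** By strong convexity, $W$ is Lipschitz on compact sets. Since $\tau_k=o(\alpha_k)$, recursion (6) shows that $u_k=\|\hat w_k-W(\hat v_k)\|$ satisfies $u_{k+1}\le(1-c\alpha_k)u_k+o(\alpha_k)$. Thus $u_k\to0$, and $\nabla\Phi_{\hat v_k}(\hat w_k)\to0$.

The gradient $\nabla V$ is uniformly continuous on compact sets, so (6) and (10) give

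$$
V(\hat v_{k+1})\le(1-c\tau_k)V(\hat v_k)+o(\tau_k).
$$

By (E), $\hat v^{(i)}_k\to v_i^*$ whenever $\beta_i>0$. The other coordinates do not affect $W$. Hence $\hat w_k\to W(v^*)=w^*$.

**Case 2: $\delta=1$.** Now $\alpha_k/\tau_k\to1$. Let $\mathcal V(w,v)=V(v)+\frac{1+\epsilon}2\|w-w^*\|^2$. By (10), its derivative along the field $(-\nabla\Phi_v(w),\,G(w)-v)$ is at most

$$
-D(v)-\epsilon\langle\nabla\Phi_v(w),w-w^*\rangle .
$$

On the compact set of C4 one has $\|\nabla\Phi_v(w^*)\|^2\le CD(v)$. Strong convexity and Young's inequality then give

$$
\langle\nabla\Phi_v(w),w-w^*\rangle\ge c\|w-w^*\|^2-CD(v).
$$

For small $\epsilon>0$, the derivative is therefore at most $-c\mathcal V$. By (6) and (E), $\hat w_k\to w^*$.

In both cases, C4 and C6 give the limits stated in Theorem 1. The argument applies to any zero of $\Psi$, so the zero is unique. ∎

### 4.3 Unstable zeros

The bound on $\beta_i$ is now dropped, and the following is assumed in its place.

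**(Q)** Each $F_i$ is quadratic. The $M^{(i)}_n$ are independent, and $M_n^{(i)}$ is uniform on a fixed ball of $E_i$ centered at zero. There are nonzero vectors $S_i\in E_i$ such that the subspaces $E_i\cap S_i^\perp$ span $\mathbb R^d$.

**Lemma 2.** *Assume (Q). Let $H=\nabla^2\Phi_{v^*}$, and let $J$ be the Jacobian of $\Psi$ at $w^*$. Suppose $H^{-1}J$ has an eigenvalue with negative real part. If $\delta<1$, then $P(\bar w_n\to w^*)=0$ for all $w_0$ and $b_i$. If $\delta=1$, the same holds after all $c_i$ are multiplied by a sufficiently large common factor.*

*Proof.* Multiplying the $c_i$ by $\Theta$ amounts to replacing $\alpha_k$ by $\Theta\alpha_k$ while keeping $\Phi_v$. So in both cases it may be assumed that $\tau_k\le\epsilon\alpha_k$ for large $k$, where $\epsilon>0$ is chosen below. Constants in this proof are deterministic and independent of $\epsilon$.

*Step 1: $(\hat w_k,\hat v_k)$ has a density.* Condition on the noise before time $n_k$. Then $(S^{(i)}_{n_k})_i$ has a density on $\prod_iE_i$, and $(\hat w_k,\hat v_k)$ is a real-analytic function of it.

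At the vectors $S_i$ of (Q), the derivative of this function is onto. Indeed, variations in $E_i\cap S_i^\perp$ move $\hat w_k$ in all directions and fix $\hat v_k$ to first order, while a radial variation of $S_i$ changes exactly the $i$-th coordinate of $\hat v_k$. By analyticity the derivative is onto almost everywhere, so the image law is absolutely continuous.

*Step 2: differences of trajectories.* Let $R$ be the derivative of $v\mapsto\nabla\Phi_v(w^*)$ at $v^*$, and $T$ the derivative of $G$ at $w^*$. Then $J=H+RT$.

Fix a large $k_0$, and fix the noise after time $n_{k_0}$ so that all its block averages have norm at most $\epsilon$. Let $Z$ be the set of states at time $n_{k_0}$ from which $(\hat w_k,\hat v_k)$ stays in the closed $\epsilon$-ball about $(w^*,v^*)$ for all $k\ge k_0$. The difference $\Delta_k=(\Delta w_k,\Delta v_k)$ of two trajectories starting in $Z$ satisfies

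$$
\begin{aligned}
\Delta w_{k+1}&=\Delta w_k-\alpha_k\big(H\Delta w_k+R\Delta v_k+O(\epsilon\|\Delta_k\|)\big),\\
\Delta v_{k+1}&=\Delta v_k+\tau_k\big(T\Delta w_k-\Delta v_k+O(\epsilon\|\Delta_k\|)\big).
\end{aligned}\tag{11}
$$

To see this, note that the noise is bounded, so all local iterates and accumulators stay within $2\epsilon$ of their equilibrium values. By the discrete Gronwall inequality, their differences change by $O(\alpha_k\|\Delta_k\|)$ during $I_k$. Take $k_0$ so large that $\alpha_k\le\epsilon$. Up to errors $O(\epsilon\|\Delta_k\|)$, the differences of $(v^{(i)}_n)^{-\beta_i}S^{(i)}_n$ and of $\|S^{(i)}_n\|^2$ are then, respectively,

$$
(v_i^*)^{-\beta_i}\Big(\nabla^2F_i\,\Delta w_k-\frac{\beta_i}{v_i^*}\big(g_i^*+M^{(i)}_n\big)\Delta v^{(i)}_k\Big)
\quad\text{and}\quad
2\big\langle g_i^*+M^{(i)}_n,\ \nabla^2F_i\,\Delta w_k\big\rangle .
$$

Both are affine in $M^{(i)}_n$. Averaging over $I_k$, and using $(n/n_k)^{-\delta}=1+O(\tau_k)$, gives (11).

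*Step 3: an expanding cone.* Put $y_k=\Delta w_k+H^{-1}R\Delta v_k$ and $\Lambda=-I-TH^{-1}R$. Since $\tau_k\le\epsilon\alpha_k$, (11) becomes

$$
\begin{aligned}
y_{k+1}&=(I-\alpha_kH)y_k+O(\epsilon\alpha_k\|\Delta_k\|),\\
\Delta v_{k+1}&=(I+\tau_k\Lambda)\Delta v_k+\tau_k\,O(\|y_k\|+\epsilon\|\Delta_k\|).
\end{aligned}
$$

The matrices $\Lambda$ and $-H^{-1}J=-I-H^{-1}RT$ have the same eigenvalues apart from $-1$. So $\Lambda$ has an eigenvalue with positive real part.

Split $\mathbb R^L=X_+\oplus X_-$ into invariant subspaces, with $X_+$ belonging to the eigenvalues of positive real part. There are $\gamma>0$ and inner products on $X_\pm$, with norms $|\cdot|$, such that $\langle\Lambda x,x\rangle\ge4\gamma|x|^2$ on $X_+$ and $\langle\Lambda x,x\rangle\le\gamma|x|^2$ on $X_-$. Consider the cone

$$
|\Delta v^-|\le|\Delta v^+|,\qquad\|y\|\le\eta\,|\Delta v^+|.
$$

Choose $\eta\in(0,1)$ small, then $\epsilon$ small, then $k_0$ large. If $\Delta_k$ is in the cone and $q_k=|\Delta v_k^+|$, then $\|\Delta_k\|\le Cq_k$, and

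$$
q_{k+1}\ge(1+3\gamma\tau_k)q_k,\qquad|\Delta v^-_{k+1}|\le(1+2\gamma\tau_k)q_k,
$$

$$
\|y_{k+1}\|\le(1-c\alpha_k)\eta q_k+C\epsilon\alpha_kq_k\le\eta q_k .
$$

So the cone is invariant. Since $\sum\tau_k=\infty$, a nonzero difference in the cone grows without bound, which is impossible for two trajectories starting in $Z$.

*Step 4: conclusion.* Fix a nonzero vector in the cone. By Step 3, the closed set $Z$ meets every line parallel to that vector at most once. Hence $Z$ has Lebesgue measure zero.

The state at time $n_{k_0}$ has a density and is independent of the later noise. By Fubini's theorem, the following event has probability zero: the later block averages have norm at most $\epsilon$, and the state lies in $Z$. By C1 and C6, almost every path with $\bar w_n\to w^*$ belongs to this event for all large $k_0$. A countable union finishes the proof. ∎

## 5. Federated Linear Regression

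This section proves Theorem 2. Client $i$ has the cost $\frac12\|Y^{(i)}-X^{(i)\top}w\|^2$, with a fixed design $X^{(i)}$ and fresh response noise at every step. Here $E_i$ is the range of $X^{(i)}$. Up to an additive constant, every quadratic loss satisfying A1 has this form, and the response noise can be chosen to produce the uniform gradient noise of (Q). It therefore suffices to specify quadratics.

For $\delta=1$, the constants $c_i$ below are finally multiplied by the factor from Lemma 2. This changes neither the zeros of $\Psi$ nor $H^{-1}J$.

### 5.1 Setup

Give every client the same noise variance $\sigma^2>0$, small enough that $\tilde\beta=\beta/(1+\sigma^2)>\beta^*(\kappa)$. For a vector $g$ of any dimension, write $\mathcal T(g)=g/(\|g\|^2+\sigma^2)^\beta$.

The building block is the loss $\phi(x)=\frac12x^\top Ax-u^\top x$ on $\mathbb R^2$, with an orthonormal basis $e,e'$:

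$$
A=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad u=\frac{(1,1)^\top}{\sqrt2},\qquad e=\frac{(\sqrt\kappa,1)^\top}{\sqrt{1+\kappa}},\qquad e'=\frac{(-1,\sqrt\kappa)^\top}{\sqrt{1+\kappa}} .
$$

The Jacobian of $\mathcal T(\nabla\phi(x))$ at $x=0$ is $(1+\sigma^2)^{-\beta}B$, where $B=(I-2\tilde\beta uu^\top)A$. A direct computation gives

$$
e^\top Be=\frac{2\kappa-\tilde\beta\sqrt\kappa\,(1+\sqrt\kappa)^2}{1+\kappa}=\frac{2\kappa}{1+\kappa}\Big(1-\frac{\tilde\beta}{\beta^*(\kappa)}\Big)<0 .\tag{12}
$$

If $\kappa>1$, then $B$ is not symmetric, so $e'^\top Be\ne e^\top Be'$.

### 5.2 No deterministic limit: Theorem 2(a)

Take the four losses $\phi(Qw)$, where $Qe=\pm e$ and $Qe'=\pm e'$, with equal $c_i$. By symmetry, $\Psi(0)=0$, and $H$ and $J$ are diagonal in the basis $e,e'$. By (12), $H^{-1}J$ has a negative eigenvalue. Condition (Q) holds, so Lemma 2 gives $P(\bar w_n\to0)=0$.

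For $w_0=0$ and equal $b_i$, the processes $(\bar w_n)$ and $(-\bar w_n)$ have the same law. For $w\ne0$, the disjoint events $\{\bar w_n\to w\}$ and $\{\bar w_n\to-w\}$ thus have equal probability, which is at most $1/2$. ∎

### 5.3 No limit at all: Theorem 2(b)

By C6 and Lemma 2, it suffices to construct a problem in which $\Psi$ has a single zero and that zero is unstable. Inequality (12) supplies the instability. The asymmetry of $B$ supplies a rotation that is used to remove all other zeros.

**The clients.** Write $w=(z,w_3)\in\mathbb C\times\mathbb R$, and call the plane $w_3=0$ horizontal. For a small angle $\vartheta>0$, define $U:\mathbb R^3\to\mathbb R^2$ by

$$
Uw=w_1e+(w_2\sin\vartheta+w_3\cos\vartheta)\,e' .
$$

Then $UU^\top=I$. Let $m$ be a multiple of $3$. Let $\Gamma_m$ be the group of order $2m$ generated by the horizontal rotation through $2\pi/m$ and the reflection $w_3\mapsto-w_3$. There are $L=2m+2$ clients:

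- For each $Q\in\Gamma_m$, a client with loss $\phi(UQw)$ and $c_i/L=1/(2m)$. It observes a plane and has condition number $\kappa$.
- A client with loss $\frac12|z|^2$ and $c_i/L=\varepsilon$. It has condition number $1$.
- A client with loss $\frac12w_3^2$ and $c_i/L=\Omega$. It has condition number $1$.

Two of the first $2m$ planes contain distinct horizontal lines, and a third contains a non-horizontal line. Any line through zero in a plane $E_i$ has the form $E_i\cap S_i^\perp$, so (Q) holds. The field is

$$
\Psi(w)=\Psi_m(w)+\big(\varepsilon\mathcal T(z),\ \Omega\mathcal T(w_3)\big),\qquad\Psi_m(w)=\frac1{2m}\sum_{Q\in\Gamma_m}Q^\top U^\top\mathcal T(AUQw-u).
$$

Define $\Psi_\infty$ in the same way, averaging over all rotation angles. By convergence of Riemann sums, $\Psi_m\to\Psi_\infty$ in $C^1$ on compact sets. By symmetry, these fields vanish at $0$ and map the horizontal plane to itself. The parameters are now chosen in the order $\vartheta,\varepsilon,m,\Omega$.

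**Step 1: linearization.** For $m\ge3$, including $m=\infty$, averaging a real $2\times2$ matrix over conjugation by the rotations leaves its complex-linear part. So on the horizontal plane, the Jacobian of $\Psi_m$ at $0$ is multiplication by

$$
\chi=\frac{e^\top Be+\sin^2\vartheta\;e'^\top Be'+\mathrm i\sin\vartheta\,\big(e'^\top Be-e^\top Be'\big)}{2(1+\sigma^2)^\beta}.
$$

Fix $\vartheta>0$ small enough that $\operatorname{Re}\chi<0$. Since $\kappa>1$, also $\operatorname{Im}\chi\ne0$.

**Step 2: no distant zeros.** The planes belonging to $\Gamma_3$ span $\mathbb R^3$. By C5, there is $r_0$ such that $\langle\Psi_3(w),w\rangle>0$ for $\|w\|\ge r_0$. The quantity $\langle\Psi_m(w),w\rangle$ is an average of terms $\langle\Psi_3(Qw),Qw\rangle$, and the last two clients contribute nonnegatively to $\langle\Psi(w),w\rangle$. Hence all zeros of $\Psi$ satisfy $\|w\|<r_0$, for every choice of $\varepsilon$, $m$ and $\Omega$.

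**Step 3: no other horizontal zeros.** On the horizontal plane, $\Psi_\infty$ commutes with rotations. It is therefore determined by the function $\psi(r)=\Psi_\infty(r,0)\in\mathbb C$ of a real variable $r$.

This function is real-analytic, and $\operatorname{Im}\psi'(0)=\operatorname{Im}\chi\ne0$. So $\operatorname{Im}\psi$ has finitely many zeros in $(0,r_0]$. At each of them, $\psi(r)+\varepsilon\mathcal T(r)$ vanishes for at most one real $\varepsilon$. Choose $\varepsilon>0$ outside this finite set and small enough that

$$
\operatorname{Re}\chi+\varepsilon\sigma^{-2\beta}<0 .\tag{13}
$$

On the disc $|z|\le r_0$, the planar field $\Psi_\infty+\varepsilon\mathcal T$ now vanishes only at $0$, where its Jacobian is invertible. Any field that vanishes at $0$ and is sufficiently $C^1$-close has the same property: the Jacobian controls a small disc, and uniform closeness controls the rest. Fix $m$ so large that $\Psi_m+\varepsilon\mathcal T$ has this property.

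**Step 4: no zeros off the plane.** The third component of $\Psi_m$ is smooth and odd in $w_3$. On $\|w\|\le r_0$, its absolute value is thus at most $C_2|w_3|$ for some $C_2$. Take $\Omega>C_2(r_0^2+\sigma^2)^\beta$. On this ball, the third component of $\Psi$ then has the sign of $w_3$.

Steps 2–4 show that $0$ is the only zero of $\Psi$. The matrices $H$ and $J$ commute with $\Gamma_m$, so they preserve the horizontal plane and the vertical axis. On the plane, the positive definite matrix $H$ acts as a positive scalar, and $J$ acts as $\chi+\varepsilon\sigma^{-2\beta}$. By (13), Lemma 2 applies. ∎

### 5.4 Strongly convex clients: Theorem 2(c)

Increase $\kappa$ if necessary so that $\kappa>1$, which preserves $\beta>\beta^*(\kappa)$. Take the problem of Section 5.3. Its Jacobian $J$ is invertible, because the vertical entry is at least $\Omega\sigma^{-2\beta}-C_2>0$.

Add $\frac\iota2\|w-\Pi_iw\|^2$ to each $F_i$, with $0<\iota\le1$. Make the noise uniform on a ball of $\mathbb R^3$, still with variance $\sigma^2$. All losses are now strongly convex, (Q) holds, and $0$ remains a zero of the new field $\Psi^\iota$.

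The added term increases $\langle g_i(w),w\rangle$ by $\iota\|w-\Pi_iw\|^2$ and increases $G_i(w)$ by $\iota^2\|w-\Pi_iw\|^2$. So the bound $\langle g_i(w),w\rangle\ge cG_i(w)-C$ from (7) holds uniformly in $\iota$. As in C5, all zeros of $\Psi^\iota$ lie in one fixed ball.

On that ball, $\Psi^\iota\to\Psi$ in $C^1$ as $\iota\to0$. As in Step 3, the origin is the only zero for small $\iota$. By continuity, $H^{-1}J$ still has an eigenvalue with negative real part. Lemma 2 and C6 finish the proof. ∎

## 6. Conclusion

When clients tune their own step sizes by (3), convergence of their weights and of the global model to deterministic limits is guaranteed exactly up to the exponent $2\sqrt\kappa/(1+\sqrt\kappa)^2$. Up to this threshold, the limit is the equilibrium of the ODE of [1] with self-consistent weights $p^{(i)}\propto c_i\,G_i(w^*)^{-\beta_i}$.

Above the threshold, the weights need not exist, even for linear regression. In the examples, C4 shows that the iterates remain bounded, that every step size is of exact order $n^{-\delta}$, and that $\|\bar w_{(n+1)N}-\bar w_{nN}\|\to0$. The decay of this increment is therefore not evidence of convergence.

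**Future Directions.** Noise whose variance depends on $w$, as in regression with random designs, is not covered. Neither are coordinate-wise accumulators or client-specific exponents $\delta_i$. For clients that are all strongly convex on the whole space, Theorems 1 and 2(a) locate exactly where a deterministic limit is lost, but the smallest condition number that permits perpetual oscillation is not determined here.
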